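# EXPLICIT SAMPLE POINTS AND SHARP RISK BOUNDS FOR THE RECONSTRUCTION OF m, n-PATTERNS

Claude

*Autonomous unpublished manuscript*

An $m,n$-pattern is a coloring of the unit interval with at most $m$ colors and at most $n$ cells. It is to be reconstructed from its colors at $r$ sample points, the loss being the length of the wrongly colored set. Moore (1974) showed that a Bayesian may replace random sample points by fixed ones, but did not locate these points or evaluate their risk. An explicit finite list of fixed designs is given here, depending on the a priori distribution only through the mean number of cells, together with a bound on the risk of the best design in the list. The bound is attained for every $m$, every $r$ and every value of the mean, provided $n$ is large enough. For $m=2$ and $r\ge 2(n-1)$, the largest optimal Bayes risk and the minimax risk both equal $(n-1)/(4r)$. For $m\ge3$ and $r\ge 2n$ they equal $(n-1)/(4r-2+O(e^{-n/3}))$, and in all cases they are determined up to a factor tending to one as $n+r\to\infty$. Finally, sample points which are asymptotically optimal as $r\to\infty$ are found for each a priori distribution under which the division points have a joint density.

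*Key words and phrases.* Pattern, sample points, Bayes risk, minimax risk, least favorable distribution, optimal design.

## 1. Introduction and summary

Moore (1974), following Switzer (1967), treated the reconstruction of a pattern from sample data as a decision problem. His Theorem 3.1 says that, given an a priori distribution and a random choice of sample points, some fixed sample points do at least as well. The proof is by averaging. It does not say where the points are or what risk they give, and Moore answered these questions only for one distribution on $2,2$-patterns.

In this paper the theorem is made explicit and quantitative, with sharp constants. For instance, if the mean number of color changes is $\mu$, then one of the two designs

$$\frac{1}{2r-1}(0,2,\dots,2r-2),\qquad \frac{1}{2r-1}(1,3,\dots,2r-1)$$

has Bayes risk at most $\mu/(4r-2)$. When $\mu\le(1-1/m)(2r-1)$ and $n\ge2r$, no choice of sample points, fixed or random, can guarantee less.

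The closest earlier work known to us is the following. Moore (1972) studied consistency in Switzer's model, and Moore (1979) studied sequential sampling of ordered patterns. The analogous problem on a graph with two labels was considered by Guillory and Bilmes (2009). For trees, and so for paths, Cesa-Bianchi, Gentile, Vitale and Zappella (2010) found fixed sample points which are optimal in the worst case up to constant factors. Their lower bound for trees chooses the labeling after the sample points. Here one a priori distribution must serve against all designs, and this changes the answer (compare Theorem 4.1 with Proposition 4.2). For the integration of monotone functions, Kiefer (1957) found the optimal fixed points and Novak (1992) proved a lower bound $1/(8r)$ for nonsequential random points; see also Basak, Bect and Vazquez (2022).

Several of the tools are classical. The reconstructions are variants of the nearest neighbor rule considered by Switzer, and the random designs are circular systematic samples. Bounding a risk from below on a grid with more segments than sample points goes back to Bakhvalov (1959).

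Section 2 fixes the notation. Section 3 gives the list of designs and the bound for each mean number of cells, and shows that the bound is attained when $n$ is large enough. In Section 4 only the maximal number $n$ of cells is prescribed. This case is harder, because a distribution which uses all the permitted changes lets the observer draw conclusions by counting them. The value is found exactly for $m=2$, $r\ge2(n-1)$, and only up to stated error terms in the other cases. The best design in the list need not be optimal for a particular distribution, so Section 5 constructs asymptotically optimal designs for each absolutely continuous distribution. Examples are given in Section 6, and one proof is deferred to the Appendix.

## 2. Patterns, designs and risks

Let $m\ge2$, $n\ge2$, $r\ge1$, and put

$$k=n-1,\qquad a=1-1/m .$$

A pattern is a function $\alpha$ from $[0,1]$ to a set $K$ of $m$ colors which has finitely many *cells*. A cell is a maximal interval, possibly a point, on which $\alpha$ is constant. The number of cells minus one is denoted by $c(\alpha)$ and called the number of changes. The set of $m,n$-patterns is $A=\{\alpha:c(\alpha)\le k\}$.

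Number the cells from left to right. For $s\le t$, let $c(\alpha;s,t)$ be the number of the cell containing $t$ minus that of the cell containing $s$. This quantity is additive over adjacent intervals, and

$$\mathbf 1\{\alpha(x)\ne\alpha(s)\}+\mathbf 1\{\alpha(x)\ne\alpha(t)\}\le c(\alpha;s,t),\qquad s\le x\le t. \tag{2.1}$$

The loss when $\alpha$ is reconstructed by $\beta$ is $W\{x:\alpha(x)\ne\beta(x)\}$, where the measure $W$ is normalized to have total mass one. A *design* is a point $y\in[0,1]^r$. A *rule* produces an element of $A$, possibly at random, from $y$ and $\alpha(y_1),\dots,\alpha(y_r)$. A *strategy* is a random choice of design together with a rule, and its risk $R(\alpha)$ is its expected loss.

A priori distributions $\lambda$ are defined on the $\sigma$-algebra of Moore (1974), for which the end points and colors of the cells, the color at a given point, and the loss are measurable. Let $B(\lambda,y)$ be the infimum of $\int R\,d\lambda$ over all rules using the design $y$. Put

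$$B_r(\lambda)=\inf_yB(\lambda,y),\qquad V_*=\sup_\lambda B_r(\lambda),\qquad V=\inf_{\text{strategies}}\ \sup_{\alpha\in A}R(\alpha).$$

Moore's averaging argument shows that $B_r(\lambda)\le\int R\,d\lambda$ for every strategy. In particular $V_*\le V$. If the strategy uses finitely many designs, one of them satisfies $B(\lambda,y)\le\int R\,d\lambda$.

The lower bounds rest on the following remark. If some information $\mathcal G$ determines the observed colors, then any rule colors a given point $x$ wrongly with probability at least

$$1-E\max_{\gamma\in K}P(\alpha(x)=\gamma\mid\mathcal G). \tag{2.2}$$

Bounds obtained in this way hold however many cells or colors the reconstruction may have.

Let $Q(u)=\inf\{x\in[0,1]:W[0,x]\ge u\}$ and $H(x)=W[0,x]$. These functions are applied to designs coordinate by coordinate.

**Proposition 2.1.** (a) *For each rule with design $y$ there is a rule with design $Q(y)$ whose risk at $\alpha$, under $W$, equals the risk of the first rule at $\alpha\circ Q$ under Lebesgue measure.*

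(b) *Suppose that $W$ has no atoms. Let $\lambda$ have finite support, and let $\lambda'$ be its image under $\alpha\mapsto\alpha\circ H$. This map preserves $c$, and $B(\lambda',y)$ under $W$ is at least $B(\lambda,H(y))$ under Lebesgue measure.*

**Proof.** Composition with a nondecreasing function does not increase the number of cells. It preserves that number if the function is onto.

(a) Put $H_u(x)=W[0,x)+uW\{x\}$, which is nondecreasing in $x$. If $X$ has law $W$ and $U$ is independent and uniform on $[0,1]$, then $T=H_U(X)$ is uniform and $Q(T)=X$ almost surely (Rüschendorf (2009)). The colors of $\alpha$ at $Q(y)$ are those of $\alpha\circ Q$ at $y$. When the first rule produces $\beta$, produce $\beta\circ H_U$. Given $\beta$, the expected loss is $P(\alpha(Q(T))\ne\beta(T))$, as required.

(b) Here $H$ is onto and $H\circ Q$ is the identity. Observing $\alpha\circ H$ at $y$ amounts to observing $\alpha$ at $H(y)$. Moreover, $W\{\alpha\circ H\ne\beta\}$ is the length of $\{\alpha\ne\beta\circ Q\}$. □

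Accordingly, the proofs below are written for Lebesgue measure. The intervals $[(j-1)/M,j/M)$, $j=1,\dots,M$, the last one being closed, are called the *segments* of the grid of order $M$.

## 3. Explicit sample points

For $\mu\ge0$ define

$$N=N(\mu)=\max\{2r-1,\lceil\mu/a\rceil\},\qquad \Psi(\mu)=\frac{r\mu}{N(N+1)}+a\Big(1-\frac{2r}{N+1}\Big). \tag{3.1}$$

Thus $\Psi(\mu)=\mu/(4r-2)$ for $\mu\le a(2r-1)$. Substituting $\mu=a(N-1)$ and $\mu=aN$ in the last expression shows that $\Psi$ is the increasing polygonal function through $(0,0)$ and the points

$$\big(a(M-1),\ a(1-r/M)\big),\qquad M=2r,2r+1,\dots. \tag{3.2}$$

For $s=0,\dots,N$, let $D_s\subset\{0,\dots,N\}$ consist of the residues of $s,s+2,\dots,s+2r-2$ modulo $N+1$. Let $y^{(s)}$ be the design with points $Q(j/N)$, $j\in D_s$. When $N=2r-1$ there are only two different sets $D_s$.

**Theorem 3.1.** (a) *For every $W$ and every a priori distribution $\lambda$, with $\mu=\int c\,d\lambda$,*

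$$\min_{0\le s\le N}B(\lambda,y^{(s)})\le\Psi(\mu).$$

*Moreover $V\le\Psi(n-1)$.*

(b) *Suppose that $W$ has no atoms, $\mu\ge0$ and $n\ge N(\mu)+1$. Then there is a distribution $\lambda$ with $\int c\,d\lambda=\mu$ such that $B(\lambda,y)\ge\Psi(\mu)$ for every design $y$. Consequently*

$$\max\Big\{B_r(\lambda):\int c\,d\lambda=\mu\Big\}=\Psi(\mu).$$

Two propositions are needed. For $N\ge2r-1$ consider the following procedure $S_N$. Choose $s$ uniformly in $\{0,\dots,N\}$ and observe the colors at the points $j/N$, $j\in D_s$. No two elements of $D_s$ are consecutive modulo $N+1$, so each segment of the grid of order $N$ has at most one observed end point. A segment with an observed end point receives the color of that point. All other segments receive one common color, drawn uniformly from $K$.

**Proposition 3.1.** *The expected loss of $S_N$ is at most*

$$\frac{r\,c(\alpha)}{N(N+1)}+a\Big(1-\frac{2r}{N+1}\Big).$$

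*The reconstruction has at most $c(\alpha)+1$ cells if $N=2r-1$, at most $r+1$ cells if $N=2r$, and at most $r+2$ cells in every case.*

**Proof.** Each index belongs to $D_s$ with probability $r/(N+1)$. A segment therefore copies its left end point with this probability, and likewise its right end point. Otherwise it receives the random color, which is wrong at any given point with probability $a$. By (2.1), the probability of error at a point of the $j$th segment is at most

$$\frac r{N+1}\,c\Big(\alpha;\frac{j-1}N,\frac jN\Big)+a\Big(1-\frac{2r}{N+1}\Big).$$

Integration gives the first assertion.

Regard $0,\dots,N$ as the vertices of a cycle, whose edges are the $N$ segments and one extra edge from $N$ to $0$. The edges which do not meet $D_s$ form an arc of $N+1-2r$ edges. Hence the randomly colored segments form at most two intervals, at most one if $N=2r$, and none if $N=2r-1$. The rest of $[0,1]$ consists of $r$ intervals, each of one color. When $N=2r-1$, the successive colors are values of $\alpha$ at increasing points, so they change at most $c(\alpha)$ times. □

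For $M\ge2$ and $0\le q\le a$, let $\lambda_{M,q}$ be the law of the following coloring of the grid of order $M$. The first segment has a uniformly distributed color. Each later segment keeps the preceding color with probability $1-q$, and takes each other color with probability $q/(m-1)$. The number of changes is binomial with parameters $M-1$ and $q$.

**Proposition 3.2.** *Under $\lambda_{M,q}$, every design and rule have expected loss at least $q(1-r/M)$.*

**Proof.** The probability of a coloring with $c$ changes is proportional to $[q/((m-1)(1-q))]^c$. This is nonincreasing in $c$, because $q\le a$.

Take a segment containing no sample point, fix one of its neighbors, and reveal the colors of all segments except the one taken. Giving it the color of that neighbor minimizes the number of changes, so this color is a most probable one. It is wrong with probability $q$. By (2.2), the segment contributes at least $q/M$ to the expected loss. There are at least $M-r$ such segments. □

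**Proof of Theorem 3.1.** (a) Let $\mu\le k$ and $N=N(\mu)$. We first check that $S_N$ always produces an element of $A$.

- If $N=2r-1$, this is immediate from Proposition 3.1.
- If $N=2r$, then $k\ge\mu>a(2r-1)\ge r-\frac12$, so $n\ge r+1$.
- If $N>2r$, then $k\ge\mu>2ar\ge r$, so $n\ge r+2$.

Thus $S_N$ is a strategy. By Proposition 3.1 its risk satisfies $\int R\,d\lambda\le\Psi(\mu)$, and one of its designs does at least as well. Taking $\mu=k$ gives $\sup_\alpha R(\alpha)\le\Psi(k)$.

(b) If $N=2r-1$, take $\lambda=\lambda_{2r,q}$ with $q=\mu/(2r-1)$. Proposition 3.2 gives $B(\lambda,y)\ge q/2=\Psi(\mu)$.

If $N\ge2r$, then $a(N-1)<\mu\le aN$. Take the mixture of $\lambda_{N,a}$ and $\lambda_{N+1,a}$ under which $c$ has mean $\mu$. The expected loss of any rule is at least the corresponding mixture of $a(1-r/N)$ and $a(1-r/(N+1))$. By (3.2) this is $\Psi(\mu)$.

In both cases $\lambda$ is carried by $A$, since $n\ge N+1$. □

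## 4. Least favorable distributions and minimax risk

The distributions just used may produce many more changes than their mean. We now determine $V_*$ and $V$, for which the restriction is $c(\alpha)\le k$ for every pattern.

**Theorem 4.1.** *Let $m=2$.*

(a) *For every $W$, $n$ and $r$, there is a strategy with risk at most $(n-1)/(4r)$ at every pattern which chooses with equal probabilities between the designs*

$$\Big(Q\big(\tfrac{2i-2}{2r}\big)\Big)_{1\le i\le r}\quad\text{and}\quad\Big(Q\big(\tfrac{2i-1}{2r}\big)\Big)_{1\le i\le r}.$$

*Hence, for every $\lambda$, one of these two designs has Bayes risk at most $(n-1)/(4r)$.*

(b) *If $W$ has no atoms and $r\ge2(n-1)$, then*

$$V_*=V=\frac{n-1}{4r}.$$

*For Lebesgue measure, a least favorable distribution is the uniform distribution on the patterns which are constant on the segments of the grid of order $2r$ and have $n$ or $n-1$ cells.*

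The lower bound uses an elementary fact.

**Proposition 4.1.** *Let $U$ be a set of vertices of a path, or a proper subset of the vertices of a cycle, and let $x\in U$. There is a set $I\subset U$ which contains $x$, has no two adjacent elements, and satisfies $|I|\ge\lfloor|U|/2\rfloor$.*

**Proof.** The components of $U$ are paths. Take alternate vertices in each of them. A component with $h$ vertices yields at least $h/2$ of them, or at least $(h-1)/2$ if the vertex $x$ must be included. Thus $|I|\ge(|U|-1)/2$. □

**Proof of Theorem 4.1.** Write the colors as $\pm1$.

(a) Define $\tilde\alpha=\alpha$ on $[0,1)$ and $\tilde\alpha(1)=(-1)^k\alpha(0)$. Then $c(\tilde\alpha)\le k+1$, and $c(\tilde\alpha)$ has the parity of $k$. Hence $c(\tilde\alpha)\le k$.

The first design determines $\tilde\alpha(j/2r)$ for all even $j$, including $j=2r$. The second determines it for all odd $j$. In either case, give each segment of the grid of order $2r$ the value of $\tilde\alpha$ at its end point of known color. The result has at most $c(\tilde\alpha)$ changes, so it belongs to $A$. On each segment the two designs copy opposite end points. By (2.1), the sum of their losses is at most $c(\tilde\alpha)/(2r)\le k/(2r)$.

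(b) Let $\sigma_1,\dots,\sigma_{2r}$ be the colors of the segments, and put $\sigma_{2r+1}=(-1)^k\sigma_1$. Arrange the segments in a cycle, with junction $i$ following segment $i$. Call junction $i$ *marked* if $\sigma_{i+1}\ne\sigma_i$.

A coloring has $k$ or $k-1$ changes exactly when $k$ junctions are marked, and each set of $k$ junctions arises from two colorings. Under the stated distribution $\lambda$, the marked set is therefore a uniformly distributed $k$-subset of the $2r$ junctions.

Fix a design. Let $U$ be a set of $r$ segments containing no sample point, and let $x\in U$. Choose $I$ by Proposition 4.1, so that $t=|I|\ge\lfloor r/2\rfloor\ge k$. Let $\mathcal G$ consist of the colors of all segments outside $I$.

Each element of $I$ lies between two junctions, and these $t$ pairs are disjoint. Reversing the color of an element reverses the states of its two junctions. Thus $\mathcal G$ determines the state of every junction outside the pairs, and the parity of the number of marks in each pair. Suppose that $j$ pairs are odd. The number $d$ of doubly marked pairs is then determined by the total $k$, and

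$$2d\le k-j\le t-j .$$

Given $\mathcal G$, all compatible markings are equally likely. So the mark in an odd pair is at either junction with probability $\frac12$, and the doubly marked pairs form a uniformly distributed $d$-subset of the $t-j$ even pairs. It follows that

$$p=P(\text{junction }x\text{ is marked}\mid\mathcal G)$$

equals $\frac12$ or $d/(t-j)$. In both cases $p\le\frac12$.

Since $\mathcal G$ determines $\sigma_{x+1}$, the quantity (2.2) at any point of segment $x$ is

$$E\min(p,1-p)=Ep=\frac k{2r}.$$

The segments of $U$ have total length $\frac12$. Hence $B(\lambda,y)\ge k/(4r)$ for every $y$, and (a) completes the proof. □

With three colors the parity argument is no longer available, and the value is different when $n$ is large. The next theorem is proved in the Appendix. Here and below, $C$ denotes an absolute constant.

**Theorem 4.2.** *If $W$ has no atoms, $m\ge3$ and $r\ge2n$, then*

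$$\frac{n-1}{4r-2+\min(2,\,Ce^{-n/3})}\le V_*\le V\le\frac{n-1}{4r-2}.$$

Without any relation between $n$ and $r$, the bound of Theorem 3.1 remains asymptotically exact, uniformly in $m$.

**Theorem 4.3.** *If $W$ has no atoms, then for all $m\ge2$, $n\ge2$ and $r\ge1$,*

$$\Big(1-C\sqrt{\tfrac{\log(n+r)}{n+r}}\Big)\Psi(n-1)\le V_*\le V\le\Psi(n-1).$$

**Proof.** Only the first inequality remains to be proved.

Suppose that $r\ge2k$. The distribution of Theorem 4.1(b) may be used for every $m$, and it gives

$$V_*\ge \frac k{4r}=\Big(1-\frac1{2r}\Big)\Psi(k). \tag{4.1}$$

This suffices, since $n+r\le2r$.

Suppose that $r<2k$, and let $N=N(k)$, so that $k\le N\le4k$. Put $\eta=\sqrt{(\log k)/k}$ and $q=(1-\eta)k/N\le a$. Hoeffding's (1963) inequality states that a binomial variable with $N$ trials exceeds its mean by more than $z$ with probability at most $e^{-2z^2/N}$. Under $\lambda_{N+1,q}$ it gives $P(c>k)\le k^{-1/2}$.

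Let $\lambda$ be $\lambda_{N+1,q}$ conditioned on $c\le k$. The loss lies in $[0,1]$, so Proposition 3.2 yields

$$B_r(\lambda)\ge(1-\eta)\,\frac kN\Big(1-\frac r{N+1}\Big)-k^{-1/2}.$$

If $N=2r-1$, then $(k/N)(1-r/(N+1))=\Psi(k)$. Otherwise $k/N>a(1-1/N)$ and $\Psi(k)\le a(1-r/(N+1))$, so the same product is at least $(1-1/N)\Psi(k)$. Also $\Psi(k)\ge\Psi(r/2)>\frac18$. Therefore

$$V_*\ge\big(1-\eta-k^{-1}-8k^{-1/2}\big)\Psi(k).$$

Since $k\le n+r\le3k$, the theorem follows. □

The two designs of Theorem 4.1 cannot be replaced by one. The argument is that of Cesa-Bianchi et al. (2010), adapted to the interval, and is included for comparison.

**Proposition 4.2.** *If $W$ has no atoms and $r\ge n-1$, then for every design $y$ there is a $\lambda$ with $B(\lambda,y)\ge(n-1)/(2r)$.*

**Proof.** Regard the sample points as points of $\mathbb R/\mathbb Z$, and add points until there are $r$ distinct ones. The $k$ longest of the resulting open arcs have total length at least $k/r$.

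Define a function $\sigma:\mathbb R\to\{\pm1\}$ with $\sigma(x+1)=(-1)^k\sigma(x)$ as follows. Its values at the sample points are fixed, and change sign exactly across the chosen arcs. On each chosen arc it is an independent random sign. On every other arc it equals its value at the end points. The restriction of $\sigma$ to $[0,1]$ has $k$ changes, and every point of a chosen arc is colored wrongly with probability at least $\frac12$. □

## 5. Sample points for a given a priori distribution

In this section $W$ is Lebesgue measure, and $m$, $n$ and $\lambda$ are fixed. The *division points* $s_1\le\dots\le s_p$ of a pattern with $p$ changes are the right end points of its first $p$ cells.

**Definition.** The distribution $\lambda$ is *absolutely continuous* if, for each $p\ge1$, the law of $(s_1,\dots,s_p)$ on the event $\{c=p\}$ has a density in $\mathbb R^p$.

For such a distribution, let $\nu(E)$ be the expected number of division points in $E$, and let $f$ be the density of $\nu$. No independence or smoothness is assumed.

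**Theorem 5.1.** *If $\lambda$ is absolutely continuous, then*

$$\lim_{r\to\infty}rB_r(\lambda)=\frac14\Big(\int_0^1\sqrt f\Big)^2 .$$

*Let $0=t_0\le\dots\le t_{2r-1}=1$ minimize $\sum_j(t_j-t_{j-1})\,\nu[t_{j-1},t_j]$. Then $r$ times the Bayes risk of the better of the designs $(t_0,t_2,\dots,t_{2r-2})$ and $(t_1,t_3,\dots,t_{2r-1})$ has the same limit.*

For one division point between two known colors, the limit is the classical constant for quantization with absolute error (Graf and Luschgy (2000)). Generating designs by the quantiles of a density, as in the proof, is the method of Sacks and Ylvisaker (1966).

**Proof.** *Upper bound.* The minimum exists by compactness; call it $\Sigma_r$. For either design, give each interval $[t_{j-1},t_j)$, the last one being closed, the color of its observed end point. This produces an element of $A$. Since $Ec(\alpha;s,t)=\nu[s,t]$, inequality (2.1) shows that the two Bayes risks have sum at most $\Sigma_r$.

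Let $g$ be a positive continuous probability density on $[0,1]$, and compare with the grid of its quantiles of orders $j/(2r-1)$. For that grid, $(2r-1)(t_j-t_{j-1})=1/g(\xi_j)$ with $\xi_j\in[t_{j-1},t_j]$, and the mesh tends to zero. Hence

$$\limsup_{r\to\infty}\,(2r-1)\Sigma_r\le\int f/g .$$

Take $g$ proportional to $h+\varepsilon$, where $h\ge0$ is continuous and $\varepsilon>0$. Let $h\to\sqrt f$ in $L^1$ and almost everywhere. By dominated convergence the right side tends to

$$\Big(\int\sqrt f+\varepsilon\Big)\int\frac f{\sqrt f+\varepsilon}\le\Big(\int\sqrt f+\varepsilon\Big)\int\sqrt f .$$

Letting $\varepsilon\to0$ gives $\limsup r\Sigma_r/2\le\frac14(\int\sqrt f)^2$.

*Lower bound.* Almost surely the division points avoid any given design, so their own colors play no role. Fix an integer $M$. For each $p\ge1$ and each sequence of colors, replace the density of $(s_1,\dots,s_p)$ by its averages over the cubes which are products of segments of the grid of order $M$. Discard the cubes having two equal factors. Together with the unchanged mass on $\{c=0\}$, this defines a finite measure $\lambda_M$.

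The total $L^1$ distance $\Delta_M$ between the densities of $\lambda$ and $\lambda_M$ tends to zero as $M\to\infty$. The function $f_M$ corresponding to $\lambda_M$ is constant on the segments, and $\int|f-f_M|\le n\Delta_M$. In particular $\int\sqrt{f_M}\to\int\sqrt f$.

Take $\varepsilon>0$, any design of $r$ points, and any rule. Add to the design all end points of the grid of order $M\lceil\varepsilon r/M\rceil$. The enlarged design divides $[0,1]$ into $G\le(1+\varepsilon)r+M$ gaps. Each gap has length at most $1/(\varepsilon r)$ and lies in one segment of the grid of order $M$.

Let $R'(\alpha)$ be the part of the risk incurred in those gaps whose end points have different colors. Then

$$0\le R'\le R,\qquad R'\le n/(\varepsilon r).$$

The measure $\lambda_M$ is a positive combination of distributions under which the colors are fixed and the division points are independent and uniform on distinct segments. Under each of these, the colors at the enlarged design tell exactly which gap contains each division point. Given this information, the point is uniform on its gap. If the gap has length $w$, the conditional expected loss in it is at least

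$$\int_0^w\frac{\min(u,w-u)}{w}\,du=\frac w4 .$$

Let $w_i$ be the length of the $i$th gap and $f_{M,i}$ the value of $f_M$ on it. Summation and the Cauchy–Schwarz inequality give

$$\int R'\,d\lambda_M\ge\frac14\sum_{i=1}^Gf_{M,i}\,w_i^2\ge\frac1{4G}\Big(\int\sqrt{f_M}\Big)^2 .$$

Consequently

$$rB_r(\lambda)\ge\frac{r\,(\int\sqrt{f_M})^2}{4((1+\varepsilon)r+M)}-\frac{n\Delta_M}{\varepsilon}.$$

Let $r\to\infty$, then $M\to\infty$, then $\varepsilon\to0$. □

## 6. Examples

Let $W$ be Lebesgue measure.

(1) Moore's example has $m=n=2$, a uniformly distributed division point and an independent, uniformly distributed first color. Here $f=1$. For an ordered design put $w_i=y_{i+1}-y_i$ for $i<r$, and $w_r=1+y_1-y_r$. The gap computation above, with the two end intervals treated as one gap, gives $B(\lambda,y)\ge\frac14\sum w_i^2\ge1/(4r)$. By Theorem 4.1(a), this distribution is least favorable for every $r\ge1$.

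(2) Let $m=2$, $n=3$ and $r=4$. For every a priori distribution, one of the designs $(0,\frac14,\frac12,\frac34)$ and $(\frac18,\frac38,\frac58,\frac78)$ has Bayes risk at most $\frac18$. No design does better against the uniform distribution on the 56 colorings of eight equal segments having two or three cells. By Proposition 4.2, any single design has Bayes risk at least $\frac14$ for some distribution.

(3) Let $m=2$, $n\ge3$, $r=1$ and $\mu=1$. Then $N=2$ and $\Psi(1)=\frac13$, so one of the sample points $0$, $\frac12$, $1$ has Bayes risk at most $\frac13$. The bound is attained when the three thirds of the interval receive independent, uniformly distributed colors.

## 7. Appendix

This section contains the proof of Theorem 4.2. The upper bound is Theorem 3.1(a), and $V_*\ge k/(4r)$ is (4.1). By enlarging $C$ we may suppose that $k\ge3$.

Use three of the colors. Let $\lambda$ be uniform on the colorings of the grid of order $2r$ with exactly $k$ changes. There are $L=2r-1$ junctions between segments, and a junction is marked if the color changes there. Every set of $k$ junctions arises from $3\cdot2^k$ colorings, so the marked set is a uniformly distributed $k$-subset. Put $\rho=k/L$.

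Fix a design, a set $U$ of $r$ segments containing no sample point, and $x\in U$. Remove from $U$ the first and last segments of the grid, except that $x$ is kept, and apply Proposition 4.1. This gives a set $I=\{x\}\cup J$ with no two adjacent elements, where $J$ consists of interior segments other than $x$ and

$$t=|J|\ge\lfloor r/2\rfloor-2\ge k-1 .$$

Let $\mathcal G$ consist of the colors outside $I$. Let $j$ be the number of elements of $J$ whose two neighbors have different colors, and let $\gamma$ be the color of a fixed neighbor of $x$.

*First step. If $j\ge3$, then $\gamma$ is a most probable color of $x$ given $\mathcal G$.*

An element of $J$ with unlike neighbors can be colored in two ways with one change, and in one way with two changes. An element with like neighbors can be colored in one way with no change, and in two ways with two changes. Put $h=t-j$. The number of colorings of $J$ giving $j+d$ changes at its junctions is then the coefficient $p_d$ of $u^d$ in

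$$P(u)=(2+u)^j(1+2u^2)^h ,$$

with $p_d=0$ for $d<0$.

The color $\gamma$ minimizes the number of changes at the junctions of $x$. Its conditional probability is therefore proportional to $p_d$ for some $d\le k-j\le h+1$. That of any other color is proportional, with the same factor, to $p_d$, $p_{d-1}$ or $p_{d-2}$. It suffices to show that the coefficients of $(1-u)P(u)$ are nonnegative up to degree $h+1$.

Put $b_i=2^i\binom hi$, with $b_i=0$ for $i<0$. For $2i\le h+1$ we have $b_i\ge2b_{i-1}$. Since

$$(1-u)(2+u)^3=8+4u-6u^2-5u^3-u^4,$$

the coefficients of $u^{2i}$ and $u^{2i+1}$ in $(1-u)(2+u)^3(1+2u^2)^h$ are

$$8b_i-6b_{i-1}-b_{i-2}\qquad\text{and}\qquad4b_i-5b_{i-1}.$$

These are nonnegative up to degree $h+1$. Multiplication by $(2+u)^{j-3}$ preserves this property, which proves the first step.

Let $E_x$ be the event that all junctions of $x$ are marked. Whatever the value of $j$, the color of a second neighbor of $x$ has the same conditional probability as $\gamma$. Hence a best guess can be chosen which differs from $\gamma$ only when $j\le2$, and which then differs from the colors of all neighbors of $x$. The guess $\gamma$ is wrong with probability $\rho$. So (2.2), at a point of segment $x$, is at least

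$$\rho-P(E_x)\,P(j\le2\mid E_x). \tag{7.1}$$

Here $P(E_x)\le\rho^2$ if $x$ is interior, and $P(E_x)=\rho$ otherwise.

*Second step. $P(j\le2\mid E_x)\le\theta$, where $\theta=700\,e^{1.8}\sqrt k\,e^{-27k/80}$.*

Let $Z$ be the number of elements of $J$ having exactly one marked junction. Then $Z\le j$. Let $v\in\{1,2\}$ be the number of junctions of $x$. Given $E_x$, the other marks form a uniformly distributed $(k-v)$-subset of the other $L-v$ junctions.

This law is obtained by marking these junctions independently with probability $\pi=(k-v)/(L-v)$, and conditioning on a total of $k-v$ marks. The integer $k-v$ is the mean and a mode of that binomial total, whose variance is at most $k$. By Chebyshev's inequality, the conditioning event has probability at least

$$\frac{3/4}{4\sqrt k+1}\ge\frac1{7\sqrt k}.$$

Before conditioning, $Z$ is binomial with mean $\zeta=2t\pi(1-\pi)$. We have $(k-2)/(2r)\le\pi\le\frac14$, $t\ge(r-5)/2$ and $r\ge2k+2$. Hence

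$$\zeta\ge\tfrac38(k-2)(1-5/r)\ge\tfrac38k-2 .$$

Thus, before conditioning,

$$P(Z\le2)\le100\,E\,10^{-Z}\le100\,e^{-0.9\zeta}\le100\,e^{1.8}e^{-27k/80}.$$

Division by the probability of the conditioning event proves the second step.

Now sum (7.1) over the $r$ segments of $U$. Each has length $1/(2r)$, and at most two are not interior. Using $\rho\le k/r$, we obtain

$$V_*\ge\frac{r\rho-(r\rho^2+2\rho)\theta}{2r}\ge\frac k{4r-2}\Big(1-\frac{(k+2)\theta}r\Big).$$

Since $k/r\le4V_*$, it follows that

$$k\le\big(4r-2+4(k+2)\theta\big)V_* .$$

Finally $4(k+2)\theta\le Ce^{-n/3}$, because $27/80>1/3$. □

## References

Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals. English translation: *J. Complexity* **31** (2015) 502–516.

Basak, S., Bect, J. and Vazquez, E. (2022). Integration of bounded monotone functions: revisiting the nonsequential case, with a focus on unbiased Monte Carlo (randomized) methods. arXiv:2203.00423.

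Cesa-Bianchi, N., Gentile, C., Vitale, F. and Zappella, G. (2010). Active learning on trees and graphs. *Proc. 23rd Conference on Learning Theory*. arXiv:1301.5112.

Graf, S. and Luschgy, H. (2000). *Foundations of Quantization for Probability Distributions*. Lecture Notes in Math. **1730**. Springer, Berlin.

Guillory, A. and Bilmes, J. (2009). Label selection on graphs. *Advances in Neural Information Processing Systems* **22**.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

Kiefer, J. (1957). Optimum sequential search and approximation methods under minimum regularity assumptions. *J. Soc. Indust. Appl. Math.* **5** 105–136.

Moore, M. (1972). Consistency in the reconstruction of patterns from sample data. *Canad. Math. Bull.* **15**, no. 2.

Moore, M. (1974). Bayesian reconstructions of $m,n$-patterns. *Ann. Statist.* **2** 1226–1237.

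Moore, M. (1979). Choix séquentiel des points échantillonnaux pour reconstruire un schéma ordonné. *Rev. Statist. Appl.* **27**, no. 3, 15–32.

Novak, E. (1992). Quadrature formulas for monotone functions. *Proc. Amer. Math. Soc.* **115** 59–68.

Rüschendorf, L. (2009). On the distributional transform, Sklar's theorem, and the empirical copula process. *J. Statist. Plann. Inference* **139** 3921–3927.

Sacks, J. and Ylvisaker, D. (1966). Designs for regression problems with correlated errors. *Ann. Math. Statist.* **37** 66–89.

Switzer, P. (1967). Reconstructing patterns from sample data. *Ann. Math. Statist.* **38** 138–154.
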